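# Knowing What Teammates Did: The communication cost of off-policy learning in cooperative MARL

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much the members of a team must tell each other in order to learn factored policies off-policy. *Logical Team Q-learning* (LTQL), due to Cassano and Sayed, checks on every replayed transition whether an agent's teammates acted greedily. We ask how much of this information can be dispensed with. In our model the environment is tabular, the buffer comes from uniform exploration, states and rewards are public, and actions are private. Let there be $S$ states, $N$ joint actions and effective horizon $H\ge2$, with $S\ge7\sqrt H$ and $\epsilon/H$ below a universal constant. For every split of the team into two groups, we prove that learning an $\epsilon$-optimal policy requires, in the worst case, that $\Omega(SNH^3/\epsilon^2)$ bits pass between the groups. The bound allows unlimited data, computation and rounds of interaction. It holds even if one group is a single agent with two actions. Up to logarithmic factors, it equals the cost of sending a minimax-size data set to one place. We close with matrix games, in which an approximate Nash equilibrium can be learned with only polynomially many bits between one agent and the rest of the team, while an approximate team optimum needs exponentially many in the number of agents.

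## 1 INTRODUCTION

Much of the appeal of Q-learning (Watkins and Dayan, 1992) is that it works off-policy: it can learn from stored transitions that it did not choose. In cooperative multi-agent reinforcement learning (MARL) this property is harder to keep. The outcome of a stored transition depends on the actions of all agents, while each agent may have recorded only its own.

Cassano and Sayed (2021) proposed LTQL, an off-policy method in which each agent learns values for its own actions only. The method rests on a test, which they call condition $c_1$, of whether all of an agent's teammates acted greedily in the replayed transition. They point out that a decentralized implementation needs access to the teammates' actions to perform this test. They also observe that deleting the test gives *Distributed Q-learning* (DistQ), which is unreliable in stochastic environments. This leaves open everything between consulting one's teammates on each transition and never consulting them.

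There are reasons to hope for large savings. The factored tables have total size linear in the number of agents. Each agent can process any amount of data privately before it speaks. Moreover, a problem that needs many samples need not need many bits. For instance, uniform exploration takes about $N/\epsilon^2$ transitions to evaluate one given joint action in a matrix game with $N$ joint actions. Yet an agent has to discuss only the few transitions in which its teammates played their part of that action.

We show that for team optimal policies these savings do not exist in the worst case. We split the team into two arbitrary groups, make communication inside each group free, and count the bits exchanged between them. The data come from uniform exploration. Our contributions are the following.

i) If $H\ge2$, $S\ge7\sqrt H$ and $\epsilon/H$ is below a universal constant, then $\Omega(SNH^3/\epsilon^2)$ bits are necessary, however large the buffer is. This is tight up to logarithmic factors (Theorem 2). Hence an accurate algorithm that communicates only through $c_1$ must evaluate it about as many times as a centralized learner needs samples (Corollary 1).

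ii) In matrix games with random rewards in $[0,1]$ and small $\epsilon$, the cost is $N/\epsilon^2$ up to logarithmic factors (Theorem 3).

iii) In the same games, when one group is a single agent, an approximate Nash equilibrium costs only polynomially many bits (Proposition 2). Across such a split, the exponential cost is due to asking for team optimality, which is the goal of LTQL.

### 1.1 Relation to Prior Work

Claus and Boutilier (1998) distinguished learners that observe joint actions from those that do not. For the latter, Lauer and Riedmiller (2000) proved that DistQ finds an optimal policy in deterministic environments, and Matignon et al. (2007) proposed *Hysteretic Q-learning* (HystQ) as a heuristic for stochastic ones. Chang et al. (2021) and Jiang and Lu (2023) obtain guarantees in stochastic problems without observing teammates' actions, but their agents control how the data are collected. Xiong and Singh (2026) count rounds of communication, also with agents that gather their own data. Our lower bound concerns stochastic environments in which the data are given.

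With all data in one place, the minimax sample complexity is $SNH^3/\epsilon^2$ up to logarithmic factors (Azar et al., 2013; Li et al., 2020). This does not bound the communication of agents that have unlimited samples. Ziomek et al. (2022) and Salgia and Chi (2024) prove communication lower bounds for RL in which every machine holds complete transitions. In those models, a machine with unlimited data needs no help.

The closest results are in information theory. Hadar et al. (2019) showed that two parties with unlimited samples of correlated unbiased bits need $\Theta(1/\beta^2)$ bits to estimate the correlation within $\beta$. Liu (2021) treated biased bits. Vector versions are studied by Sahasranand and Tyagi (2020) and Tan and Han (2026). In our language, the biased-bit problem is the case in which the groups know which joint actions matter. If the groups have $N_1$ and $N_2$ actions, that case can be solved with about $\min(N_1,N_2)/\beta^2$ bits, up to logarithms. It therefore cannot give the product $N_1N_2/\beta^2$. Our Theorem 1 obtains the product by hiding the relevant actions, and it charges only for the information revealed when the two columns of actions are independent.

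Several ingredients are borrowed. Conditioning the two inputs in opposite orders, and shifting a correlation by shared randomness, are devices from the line of work that includes Hadar et al. (2019). Vidick (2012) studied the variance of an inner product that remains after communication. The cut-and-paste identity and the direct sum method are due to Bar-Yossef et al. (2004). Braverman et al. (2016) measured information under a null hypothesis to bound the cost of finding a sparse signal. The accounting of divergence along a transcript follows Barak et al. (2010).

## 2 PROBLEM FORMULATION

A team of $K\ge2$ agents acts in a Markov decision process with $S$ states, and every agent observes the state. Agent $k$ has a finite action set $\mathcal A^k$ with at least two elements, and $N=\prod_k|\mathcal A^k|$. The common reward lies in $[0,1]$. The discount factor is $\gamma\in[0,1)$, and $H=(1-\gamma)^{-1}$. The return of a policy $\pi$ is

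$$J(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tr_t,$$

where the initial state is uniform. We write $\pi^\dagger$ for a team optimal policy.

A *cut* divides the agents into two nonempty *sides*. Side $i\in\{1,2\}$ has $N_i\ge2$ joint actions, numbered $0,\dots,N_i-1$, and $N=N_1N_2$. A team action is a pair $x=(x^1,x^2)$.

The *buffer* holds $n$ independent transitions $(s,x,r,s')$ from each state $s$, with $x$ uniformly distributed. The entries $(s,r,s')$ and their positions in the buffer are public. The entries $x^i$ are seen only by side $i$.

**Definition 1.** A *$B$-bit learner* chooses $n$, receives the buffer, and lets the sides exchange at most $B$ bits, one at a time. The public data, a shared random seed and the earlier bits determine who speaks next and when the exchange ends. A bit may also depend on the speaker's recorded actions and private coins. At the end each side outputs a map from states to its actions, and the two maps form a policy $\hat\pi$. The learner is *$\epsilon$-accurate* on a class of environments if, in each of them,

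$$\mathbb P\big(J(\hat\pi)\ge J(\pi^\dagger)-\epsilon\big)\ge0.9 .$$

There is no limit on $n$, on memory or on computation. An algorithm in which $K$ separate agents take turns broadcasting $B$ bits in total gives a $B$-bit learner for every cut. DistQ and HystQ, run on the buffer, have $B=0$.

Mutual information $I$ and relative entropy $\mathrm{KL}$ use natural logarithms. We have not optimized the constants.

## 3 INFORMATION BOUNDS

This section deals with a single state. We hide a small interaction between the sides in a $2\times2$ block of team actions, and we bound the information that must be exchanged to detect it.

Let $M_i=\lfloor N_i/2\rfloor$, so that $M_i\ge N_i/3$. A *location* is a pair $z=(z^1,z^2)$ of integers with $0\le z^i<M_i$. With $\mathbb I$ the indicator function, define

$$\chi_j(a)=\mathbb I(a=2j)-\mathbb I(a=2j+1),\qquad \phi_z(x)=\chi_{z^1}(x^1)\,\chi_{z^2}(x^2).$$

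For a parameter $|\theta|\le1$, team action $x$ produces a public sign $y\in\{-1,1\}$ with probability

$$\mathbb P(y\mid x)=\tfrac12\big(1+\theta y\,\phi_z(x)\big).\tag{1}$$

**Proposition 1.** *Under uniform exploration the signs $y_1,\dots,y_n$ are independent and uniform, whatever $z$ and $\theta$ are. Given the signs, the team actions are independent, with*

$$\mathbb P_{z,\theta}(x_t=x)=\tfrac1N\big(1+\theta y_t\,\phi_z(x)\big).\tag{2}$$

*The actions of either side alone are uniform under (2).*

*Proof.* The sum of $\phi_z$ over either argument is zero. The claims follow from this and Bayes' rule. ∎

Thus neither side can learn anything on its own. For the rest of this section we fix the signs and write $X^i=(x^i_1,\dots,x^i_n)$. We write $\mathbb P_0$ for the uniform law obtained when $\theta=0$.

A *protocol* is an exchange of boundedly many bits, with inputs $X^1,X^2$ and private coins only. We call its transcript $\tau$. If side $i$ speaks after the prefix $\rho$, its bit has a law $p_\rho(\cdot\mid X^i)$. We use three standard facts.

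**(F1)** Independent inputs remain independent given $\tau$ or any prefix. Indeed, the probability of a prefix given the inputs is a function of $X^1$ times a function of $X^2$.

**(F2)** For independent inputs, (F1) and the chain rule give

$$I(\tau;X^i)=\min_q\ \mathbb E\sum_\rho \mathrm{KL}\big(p_\rho(\cdot\mid X^i)\,\|\,q_\rho\big).$$

The sum is over the prefixes of $\tau$ after which side $i$ speaks. The minimum is over laws $q_\rho$ that do not depend on the inputs. It is attained by the conditional law of the next bit given $\rho$.

**(F3)** If $Y_1,Y_2,\dots$ are independent, then $\sum_jI(\tau;Y_j)\le I(\tau;Y_1,Y_2,\dots)$.

**Lemma 1.** *Fix $z$ and let $Z=\sum_ty_t\phi_z(x_t)$. For any protocol, with $I_i=I(\tau;X^i)$ computed under $\mathbb P_0$,*

$$\mathbb E_0\big[(\mathbb E_0[Z\mid\tau])^2\big]\le48\left(\frac{I_1}{N_2}+\frac{I_2}{N_1}\right).$$

*Proof.* See Appendix A.1.

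**Definition 2.** A protocol has *budgets* $(b_1,b_2)$ if $I(\tau;X^i)\le b_i$ for $i=1,2$ under every law for which $X^1$ and $X^2$ are independent.

**Lemma 2.** *If a protocol has budgets $(b_1,b_2)$, then for every $z$, every $|\theta|\le1/2$ and every function $f$ with values in $[-1,1]$,*

$$\big|\mathbb E_{z,\theta}f(\tau)-\mathbb E_0f(\tau)\big|\le14\,|\theta|\sqrt{\frac{b_1}{N_2}+\frac{b_2}{N_1}} .$$

*Proof.* See Appendix A.2.

**Lemma 3.** *For any protocol, under $\mathbb P_0$ and with $\chi_j$ applied to each entry,*

$$\sum_{j<M_i}I\big(\tau;\chi_j(X^i)\big)\le3\,I(\tau;X^i).$$

*Proof.* See Appendix A.3.

Lemma 1 bounds the Fisher information of the transcript at $\theta=0$, with no dependence on $n$. Lemma 2 turns this into a bound for nonzero $\theta$, provided the protocol never reveals much. Lemma 3 says that when there is nothing to find, a typical location receives only a small share of what each side reveals.

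One difficulty remains. A protocol might notice the hidden block and then devote all its bits to it. We handle this by cutting the protocol off once it has spent too much on that block. If the cutoff became much more likely in the presence of the block, the truncated protocol would itself contradict Lemma 2.

**Theorem 1.** *Let $0<\beta\le2^{-8}$ and $\theta=\pm\beta$. Take any protocol, and let $\mathcal I=I(\tau;X^1,X^2)$ under $\mathbb P_0$. For every function $f$ with values in $[-1,1]$,*

$$\frac1{M_1M_2}\sum_z\mathbb E_{z,\theta}f(\tau)\ \le\ \mathbb E_0f(\tau)+\frac18+2^{21}\,\frac{\beta^2\,\mathcal I}{N}.\tag{3}$$

*Proof.* Fix $z$, and put $U=\chi_{z^1}(X^1)$ and $V=\chi_{z^2}(X^2)$. Under both $\mathbb P_{z,\theta}$ and $\mathbb P_0$, the inputs given $(U,V)$ are independent and uniform on the preimages of $U$ and $V$. Let each side privately redraw its input from that preimage before it starts. This leaves the law of $(U,V,\tau)$ unchanged, and the laws of the bits now have the form $p_\rho(\cdot\mid U)$ or $p_\rho(\cdot\mid V)$.

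Let $q_\rho$ be the law of the next bit given $\rho$ under $\mathbb P_0$. Conditional laws on null events are chosen arbitrarily. When side 1 speaks after $\rho$, charge it $\mathrm{KL}(p_\rho(\cdot\mid U)\|q_\rho)$, and charge side 2 in the same way. A side knows its charge before it speaks. By (F2), the total charges $\Lambda_1,\Lambda_2$ satisfy

$$\mathbb E_0\Lambda_1=I(\tau;U),\qquad \mathbb E_0\Lambda_2=I(\tau;V).\tag{4}$$

Set $b_i=2^{-16}N/(N_i\beta^2)$ and define a truncated protocol as follows. Side $i$ behaves as before until its next charge would take its total above $b_i$. At that point it *quits*, which means that it draws this bit and all its later bits from the laws $q_\rho$. At the end, each side sends one more bit saying whether it quit.

Apply (F2) with the laws $q_\rho$, and with a fair coin for the final bits. This shows that the truncated protocol has budgets $(b_1+\ln2,\ b_2+\ln2)$. Let $f'$ equal $f$ if neither side quit, and $1$ otherwise. Since $N_i\ge2$, Lemma 2 gives

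$$\mathbb E_{z,\theta}f'-\mathbb E_0f'\le14\sqrt{2\cdot2^{-16}+\beta^2\ln2}\le14\sqrt3\cdot2^{-8}<\tfrac18.\tag{5}$$

Couple the two protocols so that they agree until a side first quits. Then $f\le f'\le f+2\,\mathbb I(\text{some side quits})$. Some side quits exactly when $\Lambda_1>b_1$ or $\Lambda_2>b_2$ in the untruncated run. Using (4), (5) and Markov's inequality,

$$\mathbb E_{z,\theta}f\le\mathbb E_0f+\frac18+2\left(\frac{I(\tau;U)}{b_1}+\frac{I(\tau;V)}{b_2}\right).$$

Now average over $z$. By Lemma 3, the averages of $I(\tau;U)$ and $I(\tau;V)$ are at most $9I_1/N_1$ and $9I_2/N_2$, where $I_i=I(\tau;X^i)$ in the original protocol. The last term therefore averages to at most $18\cdot2^{16}\beta^2(I_1+I_2)/N$. Finally, $I_1+I_2\le\mathcal I$ by (F3). ∎

## 4 REINFORCEMENT LEARNING

We now place an independent copy of the previous problem at every state. Draw each location $z_s$ uniformly. Draw each $\sigma_s$ to be $0$ with probability $1/2$, and $+1$ or $-1$ with probability $1/4$ each. All these draws are independent. A transition from $s$ produces a sign by (1), with $z=z_s$ and $\theta=\beta\sigma_s$. Its public entries are a fixed function of $s$ and this sign.

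We say that a deterministic policy $\pi$ *errs* at $s$ if $\sigma_s\ne0$ and $\phi_{z_s}(\pi(s))\ne\sigma_s$. Given weights $w_s$, put

$$\mathrm{Err}(\pi)=\frac1S\sum_sw_s\,\mathbb I(\pi\text{ errs at }s).$$

**Lemma 4.** *Let $0<\beta\le2^{-8}$, and let the fixed weights $w_s\in[0,1]$ satisfy $\sum_sw_s\ge S/2$. If*

$$B+2S\le2^{-26}\,SN/\beta^2,\tag{6}$$

*then every $B$-bit learner has $\mathrm{Err}(\hat\pi)\ge1/32$ with probability at least $1/8$. The probability includes the draw of the environment.*

*Proof.* See Appendix A.4.

To make errors expensive, we let the signs steer a random walk.

**Definition 3.** Let $H\ge2$ and $S\ge7\sqrt H$. The *ring environment* has as its states the integers modulo $S$. Let $\omega$ be the largest multiple of $2\pi/S$ that is at most $H^{-1/2}$. The reward and the next state are

$$r(s)=\tfrac12(1+\cos\omega s),\qquad s'=s+o_sy,$$

where $o_s=-1$ if $\sin\omega s>0$ and $o_s=1$ otherwise. The weights are $w_s=|\sin\omega s|$.

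**Lemma 5.** *In the ring environment $\sum_sw_s\ge S/2$, and every deterministic policy satisfies*

$$J(\pi^\dagger)-J(\pi)\ \ge\ \frac{\beta H^{3/2}}{16}\Big(\mathrm{Err}(\pi)-3\beta\sqrt H\Big).$$

*Proof.* See Appendix A.5.

Lemma 4 says that the team needs about $N/\beta^2$ bits per state to avoid errors. Lemma 5 explains the power of the horizon. The walk travels a distance of about $\sqrt H$ within one horizon, so neighboring states can differ in value by about $\sqrt H$. A drift $\beta$ sustained for $H$ steps is then worth about $\beta H^{3/2}$. Together the lemmas give our main result.

**Theorem 2.** *Let $H\ge2$, $S\ge7\sqrt H$ and $0<\epsilon\le2^{-23}H$, and fix any cut. Let $B^\star$ be the least $B$ for which some $B$-bit learner is $\epsilon$-accurate on all environments of these dimensions with deterministic rewards $r(s,x)\in[0,1]$. For a universal constant $C$,*

$$2^{-47}\,\frac{SNH^3}{\epsilon^2}\ \le\ B^\star\ \le\ C\,\frac{SNH^3}{\epsilon^2}\,\ln\!\Big(\frac{SNH}{\epsilon}\Big)\log_2\min(N_1,N_2).$$

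*The lower bound holds even when the reward function is known.*

*Proof.* For the lower bound, take the ring environment with $\beta=2^{10}\epsilon H^{-3/2}$. Then $\beta\sqrt H\le2^{-13}$, so $\beta\le2^{-8}$ and $3\beta\sqrt H<1/64$. Suppose that (6) holds. By Lemmas 4 and 5, with probability at least $1/8$,

$$J(\pi^\dagger)-J(\hat\pi)>\frac{\beta H^{3/2}}{16\cdot64}=\epsilon .$$

The same is then true for some fixed environment, so the learner is not $\epsilon$-accurate. Hence $B^\star+2S>2^{-46}SNH^3/\epsilon^2$. Since $NH\ge8$ and $H^2/\epsilon^2\ge2^{46}$, half of the right side is at least $2S$. This proves the lower bound.

For the upper bound we use Theorem 1 of Li et al. (2020), which states the following. There is a universal constant $C_0$ such that, for known rewards in $[0,1]$, any $0<\epsilon\le H$ and any $\delta\in(0,1)$, it suffices to have

$$m\ge C_0H^3\epsilon^{-2}\ln\big(SNH/(\epsilon\delta)\big)$$

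independent next states from each state-action pair to compute, with probability at least $1-\delta$, a deterministic policy that is $\epsilon$-optimal from every state.

Take $\delta=1/20$, assume without loss of generality that $C_0\ge4$, and let $m$ be the least such integer. Set $n=2Nm$. By a Chernoff bound, the probability that some state-action pair appears fewer than $m$ times is at most $SNe^{-m/4}\le1/20$.

The side with fewer actions sends all its entries of the buffer. The other side reads off the rewards and applies the cited algorithm to the first $m$ transitions of each pair. It then returns the first side's part of the policy. This uses $S(n+1)\lceil\log_2\min(N_1,N_2)\rceil$ bits and succeeds with probability at least $0.9$. ∎

The lower bound is the same for every cut. Suppose that all agents but one pool their data for free, and that the remaining agent has only two actions. The link to this one agent must still carry a number of bits exponential in $K$.

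We can now return to LTQL. In its tabular form, whether an agent acted greedily is decided by that agent's own table.

**Corollary 1.** *Under the assumptions of Theorem 2, consider an $\epsilon$-accurate algorithm whose agents communicate only by evaluating $c_1$ on publicly chosen transitions. In the worst case it makes at least $2^{-48}SNH^3/\epsilon^2$ such evaluations, regardless of how it uses the rest of the buffer.*

*Proof.* Fix any cut. One evaluation of $c_1$, for all agents at once, takes two bits: each side says whether all its members acted greedily. Now apply Theorem 2. ∎

In particular, one cannot reduce this order by testing $c_1$ on a small subsample and applying DistQ or HystQ updates to everything else. We make no claim that LTQL itself attains the upper bound of Theorem 2.

## 5 MATRIX GAMES

Here $S=1$, $\gamma=0$, and each team action has a random reward in $[0,1]$.

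### 5.1 Team Optimal Actions

**Theorem 3.** *Let $0<\epsilon\le2^{-15}$ and fix any cut. Every learner that is $\epsilon$-accurate on matrix games uses at least $2^{-31}N/\epsilon^2$ bits in the worst case, even if rewards are restricted to $\{0,1\}$. Some $\epsilon$-accurate learner uses $O\big(N\epsilon^{-2}\ln N\cdot\log_2\min(N_1,N_2)\big)$ bits.*

*Proof.* Use the reward $(1+y)/2$ with $\beta=4\epsilon$. An error loses at least $\beta/2>\epsilon$. Lemma 4, with $S=1$ and weight $1$, gives $B+2>2^{-30}N/\epsilon^2$. Half of the right side is at least $2$, which proves the lower bound.

For the upper bound, let $m=\lceil8\epsilon^{-2}\ln(40N)\rceil$ and $n=2Nm$. By the Chernoff and Hoeffding bounds, for any $\epsilon\le1/2$ the following event has probability at least $0.9$:

**(E)** Every team action appears between $m$ and $4m$ times, and the average of its first $m$ rewards is within $\epsilon/4$ of its mean.

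The side with fewer actions sends its entries. The other side picks the team action with the largest average and returns the first side's part of it. ∎

### 5.2 Nash Equilibria

Cassano and Sayed (2021, Proposition 3) show that learning only from greedy teammates can stall at a suboptimal Nash equilibrium. This is why LTQL contains a second, optimistic update. The next result shows that, across a cut that isolates one agent, the weaker goal is far cheaper. A team action is an *$\epsilon$-Nash equilibrium* if no single agent can raise the mean reward by more than $\epsilon$.

**Proposition 2.** *Let side 1 be a single agent, let $A=\max_k|\mathcal A^k|$, and let $0<\epsilon\le1/2$. Some learner outputs an $\epsilon$-Nash equilibrium of any matrix game with probability at least $0.9$, using $O\big(KA^2\epsilon^{-3}\ln^2(N/\epsilon)\big)$ bits.*

*Proof.* Take $m$ and $n$ as above, and suppose that (E) holds. Side 2 maintains a current team action. This action and its unilateral deviations involve at most $KA$ values of $x^2$, and each such value occurs in at most $4mA$ transitions. Side 2 sends the positions of those transitions, and side 1 replies with its actions. This costs $O(KA^2m\ln n)$ bits.

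Side 2 now knows the empirical averages of the current action and of all its unilateral deviations. If a deviation gains more than $\epsilon/2$, it moves there and repeats. The averages are fixed numbers in $[0,1]$, so there are at most $2/\epsilon$ moves. At the end, no deviation has a true gain above $\epsilon/2+2\cdot\epsilon/4=\epsilon$, and side 2 tells side 1 its action. Outside (E), the learner stops when it reaches the stated number of bits. ∎

Since $\ln N\le K\ln A$, this cost is polynomial in $K$, $A$ and $1/\epsilon$. Across the same cut, Theorem 3 requires $\Omega(2^K/\epsilon^2)$ bits for team optimality.

## 6 CONCLUDING REMARKS

Factored policies take little space, but learning them from a uniformly explored buffer with private actions is, in the worst case, about as expensive in bits as centralized learning is in samples. The need of LTQL for information about teammates is therefore shared by every accurate method in this model.

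Both randomness and off-policy data are needed for this conclusion. In deterministic environments DistQ needs no messages. Agents that control exploration can follow an agreed schedule and so know each other's actions. We have not determined the exact logarithmic factors, nor the dependence on the horizon when there are fewer than $7\sqrt H$ states.

## Appendix

### A.1 Proof of Lemma 1

All expectations are under $\mathbb P_0$. Put $U_t=\chi_{z^1}(x^1_t)$ and $V_t=\chi_{z^2}(x^2_t)$, so that $Z=\sum_ty_tU_tV_t$. The squares $U_t^2$ and $V_t^2$ are indicators, with means $\alpha_1=2/N_1$ and $\alpha_2=2/N_2$.

**Reduction to single transitions.** We predict the first sequence forward and the second backward:

$$\bar U_t=\mathbb E[U_t\mid\tau,U_{<t},U_t^2],\qquad \bar V_t=\mathbb E[V_t\mid\tau,V_{>t},V_t^2].$$

Define

$$W=\sum_ty_t(U_t-\bar U_t)(V_t-\bar V_t).$$

By (F1), expectations given $\tau$ factor across the two sides. In particular $\mathbb E[W\mid\tau]=0$. For $t'\ne t$,

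$$\mathbb E[U_{t'}(U_t-\bar U_t)\mid\tau]\cdot\mathbb E[V_{t'}(V_t-\bar V_t)\mid\tau]=0,$$

because the first factor vanishes if $t'<t$ and the second if $t'>t$. So $\mathbb E[ZW]$ has no cross terms. Neither does $\mathbb E[W^2]$, since $U_{t'}-\bar U_{t'}$ is a function of $(\tau,U_{<t})$ when $t'<t$. For the diagonal terms,

$$\mathbb E[U_t(U_t-\bar U_t)\mid\tau]=\mathbb E[(U_t-\bar U_t)^2\mid\tau]=\mathbb E[U_t^2-\bar U_t^2\mid\tau],$$

and likewise for $V_t$. Consequently,

$$\mathbb E[ZW]=\mathbb E[W^2]=\sum_t\mathbb E\big[(U_t^2-\bar U_t^2)(V_t^2-\bar V_t^2)\big].$$

Also $\mathbb E[Z^2]=\sum_t\mathbb E[U_t^2V_t^2]$. Since $\mathbb E[Z\mid\tau]=\mathbb E[Z-W\mid\tau]$, Jensen's inequality gives

$$\mathbb E\big[(\mathbb E[Z\mid\tau])^2\big]\le\mathbb E[Z^2]-\mathbb E[W^2]\le\sum_t\mathbb E\big[\bar U_t^2V_t^2+U_t^2\bar V_t^2\big].\tag{7}$$

**One transition.** Fix $t$ and define

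$$\ell_1=\mathbb E[U_t^2\mid\tau]/\alpha_1,\qquad \ell_2=\mathbb E[V_t^2\mid\tau]/\alpha_2,\qquad h_{i,t}=\mathbb E\big[(\sqrt{\ell_i}-1)^2\big].$$

We have $\mathbb E\ell_1=\mathbb E\ell_2=1$, and $\mathbb E[\ell_1\ell_2]=1$ by (F1). Writing $\|\cdot\|$ for the $L^2$ norm, this yields the cut-and-paste identity

$$\|\sqrt{\ell_1\ell_2}-1\|^2=2-2\,\mathbb E\sqrt{\ell_1\ell_2}=\|\sqrt{\ell_1}-\sqrt{\ell_2}\|^2 .$$

By the triangle and Cauchy–Schwarz inequalities,

$$\|\sqrt{\ell_1\ell_2}-\sqrt{\ell_1}\|^2\le\big(2\sqrt{h_{1,t}}+\sqrt{h_{2,t}}\big)^2\le5(h_{1,t}+h_{2,t}).$$

Because $\bar U_t^2\le U_t^2$, we can write $\mathbb E[\bar U_t^2\mid\tau]=\lambda\alpha_1\ell_1$ for a function $\lambda(\tau)\in[0,1]$. Using (F1) and the inequality $\ell_1\ell_2\le2\ell_1+2(\sqrt{\ell_1\ell_2}-\sqrt{\ell_1})^2$, we obtain

$$\mathbb E[\bar U_t^2V_t^2]=\alpha_1\alpha_2\,\mathbb E[\lambda\ell_1\ell_2]\le\alpha_1\alpha_2\left(\frac{2\,\mathbb E\bar U_t^2}{\alpha_1}+10(h_{1,t}+h_{2,t})\right).\tag{8}$$

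**Summation.** Given $U_t^2=1$, the variable $U_t$ is a uniform sign. By Pinsker's inequality and the chain rule,

$$\mathbb E\bar U_t^2\le2I(U_t;\tau,U_{<t}\mid U_t^2)\le2I(U_t;\tau,U_{<t})=2I(U_t;\tau\mid U_{<t}).$$

Hence $\sum_t\mathbb E\bar U_t^2\le2I_1$.

Next, $\ell_1$ is the density of the law of $\tau$ given $U_t^2=1$ with respect to the law of $\tau$. From $(\sqrt\ell-1)^2\le\ell\ln\ell-\ell+1$ we get

$$h_{1,t}\le\mathbb E[\ell_1\ln\ell_1]\le I(\tau;U_t^2)/\alpha_1 .$$

By (F3), $\sum_th_{1,t}\le I_1/\alpha_1$.

The same bounds hold with the sides exchanged and the order of the transitions reversed. Substituting them, together with (8) and its counterpart, into (7) gives

$$\mathbb E\big[(\mathbb E[Z\mid\tau])^2\big]\le24\,\alpha_1\alpha_2\left(\frac{I_1}{\alpha_1}+\frac{I_2}{\alpha_2}\right)=48\left(\frac{I_1}{N_2}+\frac{I_2}{N_1}\right).\qquad∎$$

### A.2 Proof of Lemma 2

The function $F(\theta)=\mathbb E_{z,\theta}f(\tau)$ is a polynomial. We bound its derivative at any $\theta_0\in[-1/2,1/2]$. For $\theta$ near $\theta_0$, write (2) as a mixture of two probability laws:

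$$\frac{1+\theta y_t\phi_z}{N}=\frac12\cdot\frac{1+2\theta_0y_t\phi_z}{N}+\frac12\cdot\frac{1+2(\theta-\theta_0)y_t\phi_z}{N}.$$

Generate each $x_t$ by first choosing a component with a fair coin. Let $T$ be the set of indices that use the second component. Condition on $T$ and on $(x_t)_{t\notin T}$, whose joint law does not depend on $\theta$.

With these entries frozen, we have a protocol on the remaining entries. At $\theta=\theta_0$ those entries are uniform, so the two inputs are independent and $I(\tau;X^i)\le b_i$. The derivative at $\theta_0$ of the conditional expectation of $f$ is

$$2\,\mathbb E_0\Big[f(\tau)\sum_{t\in T}y_t\phi_z(x_t)\Big].$$

By Cauchy–Schwarz and Lemma 1, its absolute value is at most $2\sqrt{48(b_1/N_2+b_2/N_1)}$. Averaging over the conditioning gives the same bound on $|F'(\theta_0)|$. Now integrate from $0$ to $\theta$ and use $2\sqrt{48}<14$. ∎

### A.3 Proof of Lemma 3

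If $M_i=1$, the claim follows from data processing. Assume $M_i\ge2$, so that $\alpha=2/N_i\le1/2$. Let $u$ be the uniform law on the actions of side $i$, and let $p$ be any law on them. Write $p_j$ and $u_j$ for their images under $\chi_j$. We first show that

$$\sum_j\mathrm{KL}(p_j\|u_j)\le3\,\mathrm{KL}(p\|u).\tag{9}$$

A relative entropy is a sum over outcomes of terms $\psi(a,b)=a\ln(a/b)-a+b$, and $0\le\psi(a,b)\le(a-b)^2/b$. The outcomes $\pm1$ of the different maps $\chi_j$ correspond to distinct actions. Their terms therefore add up to at most $\mathrm{KL}(p\|u)$.

Put $\Delta_j=p(2j)+p(2j+1)-\alpha$. The outcome $0$ of $\chi_j$ contributes at most $\Delta_j^2/(1-\alpha)\le2\Delta_j^2$. Let $d$ be the total variation distance between $p$ and $u$. The positive $\Delta_j$ sum to at most $d$, and so do the absolute values of the negative ones. Thus $\sum_j\Delta_j^2\le2d^2\le\mathrm{KL}(p\|u)$ by Pinsker's inequality. This proves (9).

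The entries of $X^i$ are independent. The chain rule and data processing give

$$I\big(\tau;\chi_j(X^i)\big)\le\sum_tI\big(\tau,x^i_{<t};\chi_j(x^i_t)\big),\qquad I(\tau;X^i)=\sum_tI\big(\tau,x^i_{<t};x^i_t\big).$$

Apply (9) to the conditional law of $x^i_t$ given $(\tau,x^i_{<t})$, take expectations, and sum over $t$. ∎

### A.4 Proof of Lemma 4

Let each side finish by announcing the parity of its chosen action at every state. The transcript $\tau$ now has at most $B+2S$ bits. If $\hat\pi(s)=(a,b)$, put $f_s=(-1)^{a+b}$, which is a function of $\tau$. Whenever $\phi_{z_s}(\hat\pi(s))$ is nonzero, it equals $f_s$. Hence the event $\mathcal E_s=\{\sigma_sf_s=-1\}$ implies an error at $s$.

Write $X_s$ for all the recorded team actions at state $s$. Let $R_s$ consist of:

- the shared seed and all the signs in the buffer;
- the parameters $(z_{s'},\sigma_{s'})$ for all $s'\ne s$;
- the actions $X_{s'}$ for those $s'\ne s$ that have $\sigma_{s'}\ne0$.

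By Proposition 1, $R_s$ is independent of $(z_s,\sigma_s)$. Given $R_s$ and $(z_s,\sigma_s)$, the actions $X_s$ have law $\mathbb P_{z_s,\beta\sigma_s}$. The actions at the other states with $\sigma_{s'}=0$ are uniform, independent across the sides and independent of $X_s$. They serve as private coins. So each value of $R_s$ turns the learner into a protocol with input $X_s$, and this protocol does not depend on $(z_s,\sigma_s)$.

Put $\mathcal I_s=I(\tau;X_s\mid R_s,\sigma_s=0)$ and $\kappa=2^{21}\beta^2/N$. Apply Theorem 1 to $f_s$ with $\theta=\beta$, and to $-f_s$ with $\theta=-\beta$. Adding the two inequalities and averaging over $R_s$ gives

$$\mathbb P(\mathcal E_s)=\frac14-\frac18\Big(\mathbb E[f_s\mid\sigma_s=1]-\mathbb E[f_s\mid\sigma_s=-1]\Big)\ge\frac7{32}-\frac{\kappa\,\mathcal I_s}4.\tag{10}$$

To bound $\sum_s\mathcal I_s$, let $R$ consist of the seed, all signs, all parameters, and $X_s$ for every $s$ with $\sigma_s\ne0$. Given a value $\varrho$ of $R$, the blocks $X_s$ with $\sigma_s=0$ are independent. By (F3) and the bound on the length of $\tau$,

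$$\sum_{s:\,\sigma_s=0}I(\tau;X_s\mid R=\varrho)\le(B+2S)\ln2 .$$

On the event $\sigma_s=0$, which has probability $1/2$, the variable $R$ amounts to $(R_s,z_s)$, and $z_s$ has no effect on the buffer. Taking expectations therefore gives $\sum_s\mathcal I_s\le2(B+2S)$.

Let $\bar w=\sum_sw_s\ge S/2$. By (6), $\kappa(B+2S)\le S/32$. Since $w_s\le1$, inequality (10) yields

$$\sum_sw_s\,\mathbb P(\mathcal E_s)\ge\frac{7\bar w}{32}-\frac S{64}\ge\frac{3\bar w}{16}.$$

The variable $\bar w^{-1}\sum_sw_s\mathbb I(\mathcal E_s)$ lies in $[0,1]$ and has mean at least $3/16$. It is therefore at least $1/16$ with probability at least $1/8$. On that event $\mathrm{Err}(\hat\pi)\ge\bar w/(16S)\ge1/32$. ∎

### A.5 Proof of Lemma 5

Since $2\pi/S\le H^{-1/2}$, we have $\frac12H^{-1/2}\le\omega\le H^{-1/2}$. The number $e^{2\mathrm i\omega}$ is an $S$-th root of unity different from $1$. Hence $\sum_sw_s\ge\sum_s\sin^2\omega s=S/2$.

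The value function of the unbiased walk is

$$v(s)=\frac H2+\frac{\cos\omega s}{2(1-\gamma\cos\omega)},$$

as one checks from $v(s)=r(s)+\frac\gamma2\big(v(s+1)+v(s-1)\big)$. It satisfies

$$o_s\,\frac{v(s+1)-v(s-1)}2=g\,w_s,\qquad g=\frac{\sin\omega}{2(1-\gamma\cos\omega)}\ge\frac{\sqrt H}8.$$

The last inequality uses $\sin\omega\ge5\omega/6$ and $1-\gamma\cos\omega\le1/H+\omega^2/2\le3/(2H)$.

By (1), the mean of the sign is $\beta\sigma_s\phi_{z_s}(x)$. Therefore

$$r(s)+\gamma\,\mathbb E[v(s')\mid s,x]-v(s)=\gamma\beta g\,w_s\sigma_s\phi_{z_s}(x).$$

Let $d^\pi(s)=(1-\gamma)\sum_t\gamma^t\mathbb P_\pi(s_t=s)$. Telescoping along a trajectory gives

$$J(\pi)=\frac1S\sum_sv(s)+\gamma H\beta g\sum_sd^\pi(s)\,w_s\sigma_s\phi_{z_s}(\pi(s)).\tag{11}$$

The unbiased walk keeps the state uniform. One step under $\pi$ has relative entropy at most $\beta^2$ with respect to an unbiased step. By the chain rule and Pinsker's inequality, the law of $s_t$ is within $\beta\sqrt{2t}$ of uniform in the $\ell_1$ norm. By Jensen's inequality, $d^\pi$ is within $\beta\sqrt{2H}\le\frac32\beta\sqrt H$ of uniform. Replacing $d^\pi$ by the uniform law thus changes the last sum in (11) by at most $\frac32\beta\sqrt H$.

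Let $\pi^\circ$ be a policy that errs nowhere, so that $\sigma_s\phi_{z_s}(\pi^\circ(s))=|\sigma_s|$. For any deterministic $\pi$,

$$\sigma_s\phi_{z_s}(\pi(s))\le|\sigma_s|-\mathbb I(\pi\text{ errs at }s).$$

Applying (11) to both policies,

$$J(\pi^\dagger)-J(\pi)\ge J(\pi^\circ)-J(\pi)\ge\gamma H\beta g\,\big(\mathrm{Err}(\pi)-3\beta\sqrt H\big).$$

If the last bracket is negative, the lemma is trivial. Otherwise it follows from $\gamma\ge1/2$ and $g\ge\sqrt H/8$. ∎
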